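# What Greedy-GQ Learns about Actions That Are Never Taken

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient correction in Greedy-GQ changes the value of the greedy next action, even if the behavior policy never takes that action. We determine how much value can be created in this way. We first show that, with small step-sizes and high probability, Greedy-GQ converges to an exact solution of the projected Bellman equation on every finite linear MDP, however little the data cover. We also bound the norm of the solution it selects. We then consider tabular problems with $n$ state–action pairs whose sampling frequencies occupy $m$ binary orders of magnitude. With rewards in $[0,1]$, zero initial values and any fixed discount factor, the worst-case limiting value of an untried action is of order $\sqrt{mn}$, up to a factor $\sqrt{\log n}$. It can thus grow linearly in $n$, although returns are bounded and Q-learning from the same start finds the best policy supported by the data.

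---

An off-policy learner does not choose its data, and some actions may be missing from them altogether. The Bellman equation then has many solutions, and the algorithm decides which one is found. For tabular Q-learning (Watkins & Dayan, 1992) the outcome is simple: an untried action keeps its initial value. An optimistic initial value can mislead the learner, an instance of the *extrapolation error* of Fujimoto et al. (2019). Initializing at the smallest possible return is always safe.

Greedy-GQ (Maei et al., 2010) is different, because its correction term moves the parameters along the features of an action that was not executed. What does it end up believing about an action that is never executed? The original analysis excludes this question by assuming a non-singular feature covariance. The later finite-time theory keeps that assumption and also requires a smooth target policy (Wang & Zou, 2020; Wang et al., 2022).

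Singular problems are better understood for prediction (Yu, 2017; Na & Lee, 2026), where gradient descent on the Bellman error selects the solution of minimum norm (Xiao et al., 2022). Fujimoto et al. (2022) show that incomplete data admit poor solutions with zero Bellman error. For control, Lee & Yang (2026) prove that the tabular squared residual has a unique stationary point when all pairs are included. Closest to our question, Wang & Ueda (2022) observe that residual-gradient updates displace the values of successor actions, and discuss the consequences heuristically. We know of no result on the size of the solution that Greedy-GQ selects.

We give nearly matching upper and lower bounds. Suppose that each policy has a TD fixed point of norm at most $B$, and let $\kappa$ be the condition number of the problem. The standard path-length argument bounds the limit by $B\sqrt\kappa$ (Oymak & Soltanolkotabi, 2019; Gupta et al., 2021). We obtain $B(1+\frac12\sqrt{\log\kappa})$. One might hope for a constant multiple of $B$, by analogy with prediction and with a single ReLU neuron (Vardi & Shamir, 2021). This is false. The value of a state can be raised through one action and lowered through another, so that the corrections do not cancel. Repeating this cycle pumps value into an untried action.

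## 1. The learning problem

We consider a finite MDP with discount factor $\gamma\in(0,1)$, whose action sets may depend on the state. Action values are approximated by $Q_\theta(s,a)=\theta^\top\varphi(s,a)$. In episodic problems the terminal state has zero features. Policies are stationary and may be stochastic. We write $\varphi(s,\pi)=\sum_a\pi(a|s)\varphi(s,a)$, and $\mathcal G(\theta)$ for the set of policies greedy w.r.t. $Q_\theta$.

Let $\mu$ give the long-run frequencies of the state–action pairs under a fixed behavior policy. A pair is *tried* if $\mu(s,a)>0$ and *untried* otherwise. Given a transition $(S_t,A_t,R_t,S_t')$, Greedy-GQ performs the updates

$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t\,[\delta_t\varphi_t-\gamma(w_t^\top\varphi_t)\hat\varphi_t],\\
w_{t+1}&=w_t+\beta_t\,[\delta_t-w_t^\top\varphi_t]\varphi_t .
\end{aligned}\tag{1}
$$

Here $\varphi_t=\varphi(S_t,A_t)$, $\hat\varphi_t=\varphi(S'_t,\pi_t)$ and $\delta_t=R_t+\theta_t^\top(\gamma\hat\varphi_t-\varphi_t)$. The policy $\pi_t\in\mathcal G(\theta_t)$ may break ties in any way that depends on the past. The run starts at an index $t_0$ with $\theta_{t_0}=w_{t_0}=0$, so a large $t_0$ means small step-sizes.

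We call a problem *tabular* if its rewards lie in $[0,1]$ and the features of its $n$ non-terminal pairs are the unit vectors $\mathbf 1_x\in\mathbb R^n$. We then write $Q$ for $\theta$. The *scale* of a tried pair $x$ is $2^{\lfloor\log_2\mu(x)\rfloor}$, and $m\le n$ is the number of distinct scales.

## 2. Derivation of the limiting flow

Define

$$
C=\mathbb E[\varphi_t\varphi_t^\top],\qquad b=\mathbb E[R_t\varphi_t],\qquad A_\pi=\mathbb E[\varphi_t(\varphi_t-\gamma\varphi(S_t',\pi))^\top].
$$

The vectors $b$ and $w_t$ and the columns of $A_\pi$ lie in the range of $C$. With $C^+$ denoting the pseudo-inverse, let $w^*(\theta)=C^+(b-A_\pi\theta)$ for $\pi\in\mathcal G(\theta)$. This is a Lipschitz function of $\theta$ that does not depend on the choice of $\pi$. The projected Bellman error is $J(\theta)=w^*(\theta)^\top Cw^*(\theta)$.

Averaging (1) with $w_t$ replaced by $w^*(\theta_t)$ gives the *flow*

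$$
\dot\theta=A_\pi^\top w^*(\theta),\qquad \pi\in\mathcal G(\theta),\qquad\theta(0)=0.\tag{2}
$$

Solutions are absolutely continuous and satisfy (2) at almost every time $\tau$. They exist because the right-hand side is convex-valued, has a closed graph and grows linearly. They need not be unique.

We use a standard chain rule (cf. Davis et al., 2020). Along an absolutely continuous curve, the gap $\max_{a'}Q_\theta(s,a')-Q_\theta(s,a)$ is non-negative, so its derivative vanishes almost everywhere on its zero set. Hence, at almost every time, all greedy actions of a state change value at the same rate. It follows that along (2),

$$
\dot J=-2\,w^*(\theta)^\top A_\pi\dot\theta=-2\|\dot\theta\|^2.\tag{3}
$$

Moreover, if $\theta'$ is any TD fixed point of the current policy, that is, $A_\pi\theta'=b$, then

$$
(\theta'-\theta)^\top\dot\theta=(b-A_\pi\theta)^\top w^*(\theta)=J.\tag{4}
$$

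In a tabular problem, let $r(x)$ be the mean reward and $V(s)=\max_aQ(s,a)$. Call $r(x)+\gamma\sum_sP(s|x)V(s)$ the *target* of $x$, and let the *residual* $F_x$ be the target minus $Q(x)$. Put

$$
\nabla_\pi F_x=\gamma\sum_{s,a}P(s|x)\pi(a|s)\mathbf 1_{(s,a)}-\mathbf 1_x .
$$

Then $J=\sum_x\mu(x)F_x^2$, and the flow is $\dot Q=-\sum_x\mu(x)F_x\nabla_\pi F_x$. The triangle inequality in $\ell_1$ and the Cauchy–Schwarz inequality give, for all coefficients $\lambda_x$,

$$
\sum_x|\lambda_x|\le\bar B\,\Big\|\sum_x\lambda_x\nabla_\pi F_x\Big\|,\qquad \bar B=\frac{\sqrt n}{1-\gamma}.\tag{5}
$$

## 3. Convergence analysis

We work under the following conditions on the data, the features and the step-sizes.

**(D)** The transitions are i.i.d. with $(S_t,A_t)\sim\mu$, and the rewards are bounded.

**(R)** $\operatorname{rank}A_\pi=\operatorname{rank}C>0$ for every policy $\pi$.

**(S)** The step-sizes are positive and deterministic, $\sum_t\alpha_t=\infty$, $\sum_t\beta_t^2<\infty$, and $\rho_t=\alpha_t/\beta_t$ decreases to zero.

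Condition (R) does not require coverage. By (5), it holds in every tabular problem. It also holds in every linear MDP, that is, when $P(s'|s,a)=\varphi(s,a)^\top\psi(s')$. In that case $A_\pi=C(I-\gamma M_\pi)$, where $M_\pi=\sum_s\psi(s)\varphi(s,\pi)^\top$ has the same non-zero eigenvalues as the transition matrix of $\pi$.

Under (R), each policy has a minimum-norm TD fixed point $\theta_\pi=A_\pi^+b$. Let $B=\max_\pi\|\theta_\pi\|$. Let $\sigma$ and $\Lambda$ be the smallest and largest non-zero eigenvalues of $A_\pi^\top C^+A_\pi$ over all $\pi$, and put $\kappa=\Lambda/\sigma$. Constant rank and compactness give $B<\infty$ and $\sigma>0$. In tabular problems $B\le\bar B$, because $Q^\pi$ is a TD fixed point.

Let $\Omega$ be the set of limits of solutions of (2). Our main results are the following two theorems.

**Theorem 1.** *Under (D), (R) and (S), every solution of (2) converges, and every $\theta\in\Omega$ satisfies*

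$$
J(\theta)=0,\qquad \|\theta\|\le B\big(1+\tfrac12\sqrt{\log\kappa}\big).
$$

*For each $\Delta>0$, the probability that the iterates $\theta_t$ converge to a zero of $J$ within distance $\Delta$ of $\Omega$ tends to one as $t_0\to\infty$.*

**Theorem 2.** *(a) There is an absolute constant $K$ such that, in every tabular problem, every $Q\in\Omega$ satisfies*

$$
\|Q\|\le\frac{K}{1-\gamma}\sqrt{mn\log\frac{2n}{1-\gamma}}.
$$

*(b) For each $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $11\le m\le n$, there is an episodic tabular problem with at most $n$ pairs, at most $m$ scales and exactly one untried pair $u$, in which every $Q\in\Omega$ satisfies*

$$
Q(u)\ge c\sqrt{mn}.
$$

*Further, one state has two actions, both tried, with true values $1$ and $0$, and every $Q\in\Omega$ strictly prefers the second.*

The last statement shows that forbidding the untried action after learning does not repair the policy.

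We first bound the flow for general features, then remove the dependence on $\kappa$ in the tabular case, and then pass from the flow to the iterates. Theorem 2(b) is proved in Section 4. The letters $K$ and $c$ denote positive constants that may change from line to line.

### 3.1. Growth of the norm

**Proposition 3.** *Under (R), along every solution of (2) the quantity $\|\theta\|^2+\frac{B^2}{4}\log J$ is non-increasing while $J>0$. The solution converges to a zero of $J$, and $\|\theta(\tau)\|\le B(1+\frac12\sqrt{\log\kappa})$ for all $\tau$.*

*Proof.* Apply (4) with $\theta'=\theta_\pi$, and then (3):

$$
\frac{d}{d\tau}\|\theta\|^2\le2B\|\dot\theta\|-2J\le\frac{B^2\|\dot\theta\|^2}{2J}=-\frac{B^2}{4}\,\frac{\dot J}{J}.\tag{6}
$$

This proves the first claim.

By (R), the vector $C^{1/2}w^*(\theta)$ lies in the range of $(C^+)^{1/2}A_\pi$, so $\|\dot\theta\|^2\ge\sigma J$. Hence $J$ decays exponentially and $-\frac{d}{d\tau}\sqrt J\ge\sqrt\sigma\|\dot\theta\|$. The path after time $\tau$ therefore has length at most $\sqrt{J(\theta(\tau))/\sigma}$, and it converges.

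At the origin, $J=\theta_\pi^\top A_\pi^\top C^+A_\pi\theta_\pi\le\Lambda B^2$. Up to the first time that $J\le\sigma B^2$, inequality (6) gives $\|\theta\|^2\le\frac{B^2}{4}\log\kappa$. The rest of the path has length at most $B$. □

If one vector $\theta'$ is a TD fixed point of every policy, then (4) shows that $\|\theta-\theta'\|$ is non-increasing. This happens in a tabular problem with a deterministic behavior policy $\pi_b$, where we can take $\theta'(s,a)=V^{\pi_b}(s)$. Values of order larger than $\sqrt n$ thus require a choice between tried actions.

### 3.2. A bound for all behavior policies

**Proposition 4.** *In a tabular problem, every solution of (2) obeys the bound of Theorem 2(a) at all times.*

*Proof.* Let $R=\sup_\tau\|Q(\tau)\|$, which is finite, and put $\Gamma=4n(1+2R)^2$. Note that $|F_x|\le1+2R$.

When $J\in[s,\Gamma s]$ for one of the $m$ scales $s$, we use (6). Suppose that $J>0$ lies in none of these intervals. The pairs with scale below $J/\Gamma$ contribute at most $J/2$ to $J$. The remaining pairs have scale at least $s$, the smallest scale above $J$. So (5) gives

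$$
\bar B^2\|\dot Q\|^2\ge\sum_x\mu(x)^2F_x^2\ge sJ/2 .
$$

By the first inequality in (6) and by (3),

$$
\frac{d}{d\tau}\|Q\|^2\le2\bar B\|\dot Q\|=-\frac{\bar B\,\dot J}{\|\dot Q\|}\le-\bar B^2\sqrt{\frac2{sJ}}\;\dot J .
$$

Since $J$ is monotone, we can integrate both cases over its values:

$$
R^2\le\bar B^2\sum_s\Big(\int_s^{\Gamma s}\frac{dj}{4j}+\int_0^s\sqrt{\frac{2}{sj}}\,dj\Big)\le m\bar B^2\Big(\frac{\log\Gamma}4+3\Big).
$$

As $m\le n\le\bar B^2$, this first yields $R\le K\bar B^4$. Hence $\log\Gamma\le K\log(2\bar B)$, and substituting back proves the claim. □

### 3.3. From the flow to the iterates

**Proposition 5.** *The last assertion of Theorem 1 holds.*

*Proof.* We use the ODE method (Borkar, 2008), followed by a local argument that handles non-isolated zeros.

Let $R$ exceed the bound in Proposition 3 by one, and let $R'=1+2\max_{\|\theta\|\le R+1}\|w^*(\theta)\|$. Stop the run when $\|\theta_t\|>R$ or $\|w_t\|>R'$. Put $v_t=\theta_t-\rho_tw_t$. Let $\xi_t$ collect the martingale parts of the stopped processes $\theta_t$, $w_t$, $v_t$ and $\|v_t\|^2+\rho_t\|w_t\|^2$. Its increments are $O(\beta_t)$. Define

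$$
\eta_s=\sup_{t\ge s}\|\xi_t-\xi_s\|+\rho_s+\sum_{t\ge s}\beta_t^2 .
$$

For fixed $t_0$, martingale convergence gives $\eta_s\to0$ almost surely. Doob's inequality gives $\eta_{t_0}\to0$ in probability as $t_0\to\infty$.

Suppose that the assertion is false. Then there is a sequence of sample paths violating its conclusion, along which $t_0\to\infty$ and $\eta_{t_0}\to0$, and on each of which $\eta_s\to0$. We consider paths far along this sequence.

*Tracking.* The error $e_t=w_t-w^*(\theta_t)$ lies in the range of $C$. It satisfies $e_{t+1}=(I-\beta_tC)e_t+O(\alpha_t)$ plus the martingale increment of $w_t$. Subtract from $e_t$ the martingale accumulated since time $s$, and iterate the contraction. Up to the stopping time this gives

$$
\|e_t\|\le\|e_s\|\exp\Big(-c\sum_{i=s}^{t-1}\beta_i\Big)+K\eta_s.\tag{7}
$$

Taking $s=t_0$ shows that $w_t$ never triggers the stop.

*Following the flow.* Interpolate $\theta_t$ in the time $\sum\alpha_i$. Its mean direction is $A_{\pi_t}^\top w^*(\theta_t)+O(\|e_t\|)$. By (7) and $\rho_{t_0}\to0$, the error term vanishes at every positive time. Along a subsequence, the interpolations converge locally uniformly and the policies converge weak-*. The limiting policy is greedy almost everywhere, because a non-greedy action remains non-greedy nearby. Thus the limit solves (2), and in particular it stays away from the stopping boundary. Let $\bar\theta\in\Omega$ be its endpoint.

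*Capture.* Choose $r<\min(\Delta,1)$ so small that $\mathcal G(\theta)\subset\mathcal G(\bar\theta)$ whenever $\|\theta-\bar\theta\|\le r$. In this ball, $A_{\pi_t}\bar\theta=b$, so $A_{\pi_t}(\theta_t-\bar\theta)=-Cw^*(\theta_t)$. From (1),

$$
v_{t+1}-v_t=\alpha_t(w_t^\top\varphi_t)(\varphi_t-\gamma\hat\varphi_t)+(\rho_t-\rho_{t+1})w_{t+1}.
$$

Let $W_t=\|v_t-\bar\theta\|^2+\rho_t\|w_t\|^2$. Up to an error $K(\beta_t^2+\rho_t-\rho_{t+1})$, its conditional mean increment is at most

$$
\begin{aligned}
&2\alpha_tw_t^\top\big[A_{\pi_t}(v_t-\bar\theta)+C(w^*(\theta_t)-w_t)\big]\\
&\qquad=-2\alpha_tw_t^\top(C+\rho_tA_{\pi_t})w_t\le-c\,\alpha_t\|w_t\|^2 .
\end{aligned}
$$

The martingale part of $W_t$ is a linear function of $\xi_t$, whatever the value of $\bar\theta$. Hence, up to and including the first exit from the ball after time $s$,

$$
W_t+c\sum_{i=s}^{t-1}\alpha_i\|w_i\|^2\le W_s+K\eta_s .
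$$

Also $W_t=\|\theta_t-\bar\theta\|^2+O(\rho_t)$. So a path that comes within $r/2$ of $\bar\theta$ at a time $s$ with $\eta_s$ small enough never leaves the ball, and it has $\sum\alpha_t\|w_t\|^2<\infty$. This applies to all late paths of our subsequence.

On each such path, (7) gives $e_t\to0$. Since $\sum\alpha_t=\infty$, some limit point of $\theta_t$ is a zero of $J$. Apply the capture argument to this zero with arbitrarily small radii, using $\eta_s\to0$. It follows that $\theta_t$ converges to a zero within $r$ of $\Omega$, a contradiction. □

## 4. An example in which value is created

We prove Theorem 2(b) in two steps. A six-state *seed* gives an untried action a small positive value, and a *pump* then amplifies it.

We specify each pair by its target and use the same symbol for a pair and its value. The constant in a target is the reward. A coefficient $c$ on a state value means that the state is reached with probability $c/\gamma$. With the remaining probability the episode ends.

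### 4.1. The seed

Fix a small $\zeta\in(0,\gamma/4]$. State $i\in\{1,\dots,6\}$ has a tried action $x_i$, and state 5 has one extra action $y$. The six tried pairs have equal weight, which we take to be one by rescaling time.

| pair | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| target | $1+\zeta x_2$ | $0$ | $\zeta(x_2+x_4)$ | $0$ | $\zeta x_4$ | $\zeta\max(x_5,y)$ |

**Proposition 6.** *If $\zeta$ is small enough and $y$ is untried, the flow has a unique solution. In the limit, $x_5=0$ and $y=Y$ for some $Y\in(0,1)$.*

*Proof.* Let $v=(x_1-1,x_2,\dots,x_5)$. Let $E$ be the $5\times5$ matrix with ones at $(1,2),(3,2),(3,4),(5,4)$ and zeros elsewhere, and put $S=E+E^\top-\zeta E^\top E$. With $\pi$ denoting the probability of $y$, the flow is

$$
\dot v=-v+\zeta Sv-\zeta(1-\pi)F_6\mathbf 1_5,\qquad \dot x_6=F_6,\qquad\dot y=-\zeta\pi F_6,
$$

where $F_6=\zeta\max(x_5,y)-x_6$.

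Without the $F_6$ term, the solution would be $\tilde v(\tau)=-e^{-\tau}e^{\zeta\tau S}\mathbf 1_1$. The entry $(S^j)_{51}$ equals $0$ for $j\le2$, equals $-\zeta$ for $j=3$, and equals $1+O(\zeta)$ for $j=4$. So for $\zeta\tau\le1$,

$$
\tilde v_5(\tau)=\zeta^4\tau^3e^{-\tau}\Big[\frac{4-\tau}{24}+O\big(\zeta(1+\tau)^2\big)\Big].\tag{8}
$$

On $[0,5]$ this expansion may be differentiated. On the same interval, Gronwall's inequality gives $F_6=O(\zeta^5\tau^3)$. Thus $y$ and $v-\tilde v$ are $O(\zeta^6\tau^4)$, with derivatives $O(\zeta^6)$. Consequently, $x_5-y$ is positive on $(0,\tau^*)$ and negative on $(\tau^*,5]$, where $\tau^*=4+o(1)$ as $\zeta\to0$. In particular, $y(\tau^*)=0$ and

$$
x_6(\tau^*)=\zeta^5\Big(e^{-4}\int_0^4\frac{\tau^3(4-\tau)}{24}\,d\tau+o(1)\Big)>0 .
$$

As long as $y$ remains greedy, $y+\zeta x_6$ is constant and $F_6$ decays at rate $1+\zeta^2$. So $y$ increases toward $Y=\zeta x_6(\tau^*)/(1+\zeta^2)=\Theta(\zeta^6)$, and $y\ge Y/2$ for $\tau\ge5$.

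Meanwhile $v$ is unforced, so $v-\tilde v=O(\zeta^6e^{-\tau})$ for $\zeta\tau\le1$. By (8), $x_5<0$ on $[5,c/\zeta]$. After that, $|x_5|\le Ke^{-\tau/2}<Y/2$. Hence $y$ remains greedy forever. The solution obeys one linear equation before the crossing and another after it, so it is unique. □

### 4.2. The pump

**Construction.** Fix $\zeta$ and $Y$ as in Proposition 6, and take integers $2\le\ell\le N$. Put

$$
q=\frac{\gamma Y}{8},\qquad h=\frac{qY}{32},\qquad M=\gamma^2N,\qquad p=\frac1{\sqrt{4\ell M}} .
$$

Let $p_k=p$ for even $k$ and $p_k=0$ for odd $k$. We take $N$ large enough that $Mh\ge18$ and $p\le q$.

The MDP contains $N+\ell+1$ copies of the seed. Their extra actions are called $u$, $y_1,\dots,y_\ell$ and $y_{0,1},\dots,y_{0,N}$. All have target $0$, and only $u$ is untried. Inside a target, these symbols stand for the values of their states, and $y_0$ stands for the average of the $y_{0,i}$.

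There are also two *hub* states, indexed modulo 2. Each hub $H$ has $N$ *followers*, which are one-action states with target $\gamma V(H)$. The hubs have the following actions, whose rewards $r_k,r_k'$ are chosen below.

| action | hub | target |
|---|---|---|
| floor | each | $1/2$ |
| lift $L_k$, $0\le k<\ell$ | $k$ | $r_k+\frac q4y_k$ |
| grab $G_k$, $1\le k\le\ell$ | $k-1$ | $r'_k+qy_k+p_ku$ |

Finally, a *decision* state has two actions, with targets $1$ and $\gamma u$.

We arrange the tried pairs in $3\ell+5$ *levels*. Level 1 holds the pairs $x_i$ of all seeds, level 2 the floors, and level 3 the followers. The next levels are, in order,

$$
L_0;\quad G_1,\,y_0,\,L_1;\quad G_2,\,y_1,\,L_2;\quad\dots;\quad G_\ell,\,y_{\ell-1};\quad y_\ell ,
$$

where level $y_0$ holds all the $y_{0,i}$. The last level holds the two decision actions.

Each pair of level $i$ has weight $\varepsilon^i$. For small $\varepsilon$, the total weight of the actions of each state exceeds the weight flowing into that state. Start episodes in proportion to this excess, and select actions in proportion to their weights. Since the MDP is acyclic, the visit frequencies of this behavior policy are proportional to the weights.

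**Stages.** As $\varepsilon\to0$, the levels act one at a time. Let $X_i$ denote level $i$, and let $T_i(\pi)$ be the orthogonal complement of the vectors $\nabla_\pi F_x$ with $x$ in earlier levels. *Stage $i$* is the inclusion

$$
\dot Q=g_\pi(Q):=-\operatorname{Proj}_{T_i(\pi)}\sum_{x\in X_i}F_x\nabla_\pi F_x,\qquad\pi\in\mathcal G(Q).\tag{9}
$$

By Lemma 7 in Appendix A, it suffices to show that each stage has a unique limit and to examine the last one.

Stage 1 brings every extra action to $Y$, by Proposition 6. Stage 2 brings the floors to $1/2$, and stage 3 brings the followers to $\gamma/2$.

In the later stages, pairs of earlier levels equal their targets, and the remaining pairs are free coordinates. We write $\|\dot Q\|^2$ as a quadratic form in the free velocities. Then (9) says that half its derivative in the velocity of a coordinate $z$ equals $-\sum_{x\in X_i}F_x\,\partial F_x/\partial z$. The form has these contributions:

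- A positive extra action $y$, together with its pair $x_6$, contributes $\nu\dot y^2$, where $\nu=1+\zeta^2$.
- Each lift or grab contributes its squared velocity.
- The followers of a hub contribute $M\dot H^2$, where $\dot H$ is the $\pi$-average of the velocities of the hub's actions.

After stage $y_j$ we call $L_j$ and $G_j$ *retired*. Both actions at the state of $y_j$ are then fixed at zero, so their tie plays no role. Retired grabs move only with $u$. We absorb their contributions into the coefficient $\nu_u$ of $\dot u^2$, so that $1\le\nu_u\le\nu+\ell p^2\le3$.

A lift or grab stays at zero until its own stage. In that stage its residual $F$ decreases strictly as a function of the *impulse* $\int F\,d\tau$, and the path, parametrized by the impulse, does not depend on its reward. We can therefore choose the reward so that the stage ends at a prescribed point of this path.

We now follow the three kinds of stages inductively. We assume that $u>0$, that each $y_k$ is at least $Y/2$ before its own stage, and that retired actions stay below $1/2$. These conditions are verified afterwards.

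*Grab $G_k$.* Initially $L_{k-1}=\frac12+h$ is greedy at this hub. We have $\dot G_k=F$ below $L_{k-1}$ and $\dot G_k=F/(1+M)$ above it. Also $\nu\dot y_k=-qF$ and $\nu_u\dot u=-p_kF$. Since $p_kp_{k-1}=0$, the actions $L_{k-1}$ and $G_{k-1}$ are at rest.

At the tie, let $\pi$ be the probability of $G_k$. For some $c\ge0$,

$$
\dot G_k=F-\pi M\dot H,\qquad \dot L_{k-1}=-c(1-\pi)M\dot H .
$$

Then $\dot H=\pi F/(1+\pi^2M+c(1-\pi)^2M)$, so $\dot G_k>0\ge\dot L_{k-1}$. The tie is therefore crossed instantly.

We end the stage at $G_k=\frac12+h+\frac1M$. The impulse is at most 3, so $y_k$ falls by at most $3q$ and $u$ by at most $3p_k$.

*Lift $L_k$, $k\ge1$.* Initially hub $k$ is at its floor and $G_k$ is greedy at the other hub. Let $\pi_L$ and $\pi_G$ be the probabilities of $L_k$ and $G_k$. The equation for $u$ is

$$
\nu_u\dot u=-p_k(1+M\pi_G^2)\dot G_k.\tag{10}
$$

Since $\dot G_k=q\dot y_k+p_k\dot u$ and $p^2(1+M)\le1$, it implies

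$$
q\dot y_k=\chi\,\dot G_k\quad\text{for some }\chi\in[1,2].\tag{11}
$$

While $\pi_G=1$, the other two equations are

$$
(1+M\pi_L^2)\dot L_k=F,\qquad \nu\dot y_k+q(1+M)\dot G_k=-qF/4 .
$$

So $L_k$ increases strictly and crosses the floor instantly, and $0<-(1+M)\dot G_k<F/4$.

We end the stage at $L_k=\frac12+h$, which takes impulse $\frac12+(1+M)h$. Thus $G_k$ falls by at most $h/2$ and remains greedy. By (11), $y_k$ falls by at most $h/q=Y/32$.

For $k=0$ there is no grab. The same impulse is at most $N$, and $\nu\dot y_{0,i}=-qF/(4N)$. So all the $y_{0,i}$ fall by the same amount, which is at most $q/4$.

*Drop $y_k$.* The residual is $-y_k$, so $y_k$ decreases strictly from at least $Y/2$ to $0$. For $k=0$, the equations are linear and symmetric, so the $y_{0,i}$ do this together.

The lift $L_k$, if present, has been overtaken by $G_{k+1}$. It falls by at least $qY/8=4h$. For $k\ge1$, equations (10) and (11) hold again. So $G_k$ decreases strictly, crosses the floor instantly, and falls by an amount between $qY/4=8h$ and $qY$. Both actions retire at values at most $\frac12-h$. The action $G_{k+1}$ is at rest because $p_kp_{k+1}=0$. This is the configuration required for the next stage.

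**The balance.** Consider the three stages $G_k$, $L_k$ and $y_k$. In the first, $u$ loses at most $3p_k$. In the other two, $G_k$ descends by $h+1/M$ while greedy and by at most 1 afterwards. By (10), the net gain of $u$ is at least

$$
p_k(Mh/3-3)\ge p_kMh/6,
$$

and its total variation is at most $p_k(Mh+7)\le2p_kMh$.

We can now verify the standing conditions. First, $u\ge Y-3p>0$. Second, before its own stage $y_k$ loses at most $3q+Y/32<Y/2$. Third, a retired action rises by at most $p\cdot2\ell pMh=h/2$, so it stays below the floor.

Each reward $r_k$ or $r'_k$ is a number in $[\frac12,\frac12+h+\frac1M]$ minus a non-negative term of at most $qY+pY+h/2<\frac12$. Hence all rewards lie in $[0,1]$.

Before the last stage we therefore have

$$
u\ge\lfloor\ell/2\rfloor\,\frac{pMh}{6}\ge\frac{h}{36}\sqrt{\ell M}.
$$

In the last stage, the second decision action $z$ rises from $0$ to $\gamma u$, while $\nu_uu+\gamma z$ is conserved. This reduces $u$ by at most one half. For large $N$, the final value of $z$ exceeds 2, while the other decision action converges to 1. The true value of $z$ is 0, since no reward can follow it.

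The MDP has $9N+9\ell+11\le27N$ pairs. Take $N=\lfloor n/27\rfloor$ and $\ell=\min\{N,\lfloor(m-5)/3\rfloor\}$. Lemma 7, with $\varepsilon$ small enough, now proves Theorem 2(b). □

## 5. Conclusions and future work

Greedy-GQ does not need coverage to drive the projected Bellman error to zero. Without coverage, however, it can reach zero by assigning an untried action a value far above every possible return, even from the pessimistic initialization that makes Q-learning safe. Each constant factor of decrease in $J$ can add at most a constant multiple of $B^2$ to the squared norm. Our example shows that gains of this order can accumulate once per scale of the sampling distribution. The selected solution is therefore not within any constant factor of minimum norm.

Our results have several limitations. They concern independent samples and small step-sizes. The tabular bounds differ by a factor $\sqrt{\log n}$, and we have not matched their dependence on $\gamma$. The constant in the lower bound is very small, and we have not quantified $\varepsilon$. Some very rare pairs are unavoidable for linear growth: if all tried pairs have inverse-polynomial frequency, Theorem 2(a) gives $O(\sqrt n\log n)$ for fixed $\gamma$. The exact worst case in that regime remains open.

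## A. A result on widely separated weights

Widely separated time scales were used for path-length lower bounds by Gupta et al. (2021). Here we must also exclude spurious sliding along ties in the limit. We do so by an energy comparison in the spirit of Sandier & Serfaty (2004).

**Lemma 7.** *Let the tried pairs of a tabular problem be divided into levels $X_1,\dots,X_m$, with weight $\varepsilon^i$ on each pair of $X_i$. Put $Q^0=0$. Suppose that, for each $i$, every solution of (9) started at $Q^{i-1}$ converges to the same point $Q^i$, at which the residuals of levels $1,\dots,i$ vanish. Then $\sup_{Q\in\Omega}\|Q-Q^m\|\to0$ as $\varepsilon\to0$.*

*Proof.* Take any sequence $\varepsilon\to0$ and any corresponding solutions of (2). They are uniformly bounded by Proposition 4. We pass to subsequences freely. We show by induction that there are times $\tau_i$ at which $Q\to Q^{i-1}$ and $J=O(\varepsilon^i)$. For $i=1$, take $\tau_1=0$.

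*Compactness.* Put $Z(\tau)=Q(\tau_i+\varepsilon^{-i}\tau)$ and $j=\varepsilon^{-i}J(Z)$. Then

$$
\dot Z=-\sum_x\lambda_x\nabla_\pi F_x,\qquad \lambda_x=\varepsilon^{k-i}F_x\ \ (x\in X_k),\qquad \frac{dj}{d\tau}=-2\|\dot Z\|^2 .
$$

So $\dot Z$ is bounded in $L^2(0,\infty)$, and by (5) so is $\lambda$. Hence $Z$ converges locally uniformly to an absolutely continuous curve $\bar Z$ starting at $Q^{i-1}$.

For $x\in X_k$ with $k<i$, we have $\varepsilon^{k-i}F_x^2=\varepsilon^{i-k}\lambda_x^2\to0$ in $L^1$. Thus these residuals vanish along $\bar Z$. Moreover, $j\to J_i(\bar Z)$ almost everywhere, where $J_i=\sum_{x\in X_i}F_x^2$.

*Energy.* Let $s(Q)=\min_{\pi\in\mathcal G(Q)}\|g_\pi(Q)\|$. By (5), the vectors $\nabla_\pi F_x$ are linearly independent, so the projection in (9) is continuous in $\pi$. Hence $s$ is lower semicontinuous.

The projection of $\dot Z$ on $T_i(\pi)$ is $g_\pi(Z)+O(\varepsilon)$, so $\|\dot Z\|\ge s(Z)-O(\varepsilon)$. Fatou's lemma gives, almost everywhere,

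$$
-\frac{d}{d\tau}J_i(\bar Z)\ge2s(\bar Z)^2.\tag{12}
$$

*Identification.* Fix a time $\tau$ at which the chain rule holds for $\bar Z$. Let $T$ consist of the vectors in $T_i(\pi)$ that are constant on the greedy actions of each state at $\bar Z(\tau)$. This space is the same for all $\pi\in\mathcal G(\bar Z(\tau))$, and it contains $\dot{\bar Z}(\tau)$.

At nearby times and for small $\varepsilon$, policies greedy for $Z$ are greedy for $\bar Z(\tau)$. For $v\in T$, the earlier levels therefore contribute nothing to $v^\top\dot Z$, and the numbers $v^\top\nabla_\pi F_x$ do not depend on $\pi$. Integrating, passing to the limit and differentiating at $\tau$, we obtain $v^\top\dot{\bar Z}=v^\top g_\pi(\bar Z)$ for every greedy $\pi$. Hence

$$
\dot{\bar Z}=\operatorname{Proj}_Tg_\pi(\bar Z),\qquad-\frac{d}{d\tau}J_i(\bar Z)=2\|\dot{\bar Z}\|^2 .
$$

Choose $\pi$ attaining $s(\bar Z)$. By (12), the projection does not shorten $g_\pi(\bar Z)$, so $\dot{\bar Z}=g_\pi(\bar Z)$. Thus $\bar Z$ solves (9) and converges to $Q^i$.

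*Between stages.* A diagonal argument now gives times at which $Q\to Q^i$ and $J=o(\varepsilon^i)$. Later levels contribute at most $K'\varepsilon^{i+1}$ to $J$, for some constant $K'$. While $J\ge2K'\varepsilon^{i+1}$, inequality (5) gives $\|\dot Q\|^2\ge\varepsilon^iJ/(2\bar B^2)$. As in Proposition 3, the flow reaches $J\le2K'\varepsilon^{i+1}$ along a path of length $O(\sqrt{J/\varepsilon^i})=o(1)$. This defines $\tau_{i+1}$.

For $i=m$ there are no later levels, and the same estimate bounds the whole remaining path. □

## References

Borkar, V. S. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

Fujimoto, S., Meger, D., and Precup, D. Off-policy deep reinforcement learning without exploration. In *ICML*, 2019.

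Fujimoto, S., Meger, D., Precup, D., Nachum, O., and Gu, S. S. Why should I trust you, Bellman? The Bellman error is a poor replacement for value error. In *ICML*, 2022.

Gupta, C., Balakrishnan, S., and Ramdas, A. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

Lee, D. and Yang, H. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

Maei, H. R., Szepesvári, Cs., Bhatnagar, S., and Sutton, R. S. Toward off-policy learning control with function approximation. In *ICML*, 2010.

Na, H. and Lee, D. R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.

Oymak, S. and Soltanolkotabi, M. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In *ICML*, 2019.

Sandier, E. and Serfaty, S. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Communications on Pure and Applied Mathematics*, 57:1627–1672, 2004.

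Vardi, G. and Shamir, O. Implicit regularization in ReLU networks with the square loss. In *COLT*, 2021.

Wang, Y. and Zou, S. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. In *UAI*, 2020.

Wang, Y., Zhou, Y., and Zou, S. Finite-time error bounds for Greedy-GQ. arXiv:2209.02555, 2022.

Wang, Z. T. and Ueda, M. Convergent and efficient deep Q network algorithm. In *ICLR*, 2022. arXiv:2106.15419.

Watkins, C. J. C. H. and Dayan, P. Q-learning. *Machine Learning*, 8:279–292, 1992.

Xiao, C., Dai, B., Mei, J., Ramirez, O., Gummadi, R., Harris, C., and Schuurmans, D. Understanding and leveraging overparameterization in recursive value estimation. In *ICLR*, 2022.

Yu, H. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652, 2017.
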